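# EXACT ASYMPTOTIC MINIMAX REGRET FOR MULTI-ARMED BANDITS WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Classical bandit theory identifies both the order of the smallest attainable regret and its leading constant. For nonparametric bandits with covariates, minimax theory has so far given only the order, up to constant or logarithmic factors. We prove that the normalized minimax regret over a Hölder ball converges, for every smoothness, dimension and number of arms. The limit is a universal constant times an explicit integral of the covariate density and the noise variance. One allocation rule attains it simultaneously on all covariate sets with null boundary, without knowing the density, the variances or the noise distributions.

*Key words and phrases:* arm elimination, asymptotic efficiency, contextual multi-armed bandits, Hölder class, minimax constant.

## 1. Introduction and Background

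In the allocation problem of Robbins (1952), a statistician samples sequentially from several populations to maximize the expected total reward. Lai and Robbins (1985) found the exact coefficient of $\log n$ in the smallest regret of uniformly good rules, and so gave a meaning to asymptotic efficiency in this problem. Covariates were brought in by Woodroofe (1979), and nonparametric mean rewards by Yang and Zhu (2002).

In the latter setting one observes at time $t$ a covariate $x_t\in I=[0,1]^p$, selects an arm $\phi_t\in\{1,\dots,k\}$, and receives a reward $y_t$ with mean $\mu_{\phi_t}(x_t)$. The selection may depend on $x_t$, the past and independent randomization. With $\mu^*=\max_j\mu_j$, the regret over a Borel set $B\subset I$ is
$$R_{n,\phi}(B)=\mathbb E\sum_{t=1}^n\{\mu^*(x_t)-\mu_{\phi_t}(x_t)\}\mathbf 1\{x_t\in B\}.\tag{1.1}$$
Kim, Lai and Xu (2020, Theorem 2) consider (1.1) for twice differentiable means and state that a rule based on local linear regression attains the minimax rate. Their upper and lower bounds differ by a factor $n^{o(1)}$, and they remark that precise bounds like those of the parametric theory cannot be obtained.

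We show that a precise minimax theory exists. Suppose the means have Hölder smoothness $\beta>0$ with constant $L$, the covariates have density $f$, and the noise has variance $\sigma^2(x)$. Put
$$\rho=\frac{p}{2\beta+p},\qquad \gamma=\frac{1+\rho}{2}=\frac{\beta+p}{2\beta+p}.$$
Under the conditions of Section 2.1, for every $B$ with Lebesgue-null boundary,
$$\lim_{n\to\infty}n^{-\gamma}\inf_\phi\sup R_{n,\phi}(B)=\Psi(B):=\kappa L^\rho\int_B\sigma(x)^{1-\rho}f(x)^\gamma\,dx,\tag{1.2}$$
where $0<\kappa<\infty$ depends only on $(k,\beta,p)$.

Sections 1.1 and 1.2 review earlier work on rates and on constants. Section 2 defines $\kappa$, states the lower bound and constructs an efficient rule. Section 3 gives a consequence and the limitations of the result. The proofs are in the Supplementary Material.

### 1.1 Minimax rates for nonparametric contextual bandits

For $\beta\le1$, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) determine the minimax rate under a margin condition, the latter up to a constant factor. Hu, Kallus and Mao (2022) treat $\beta\ge1$ up to logarithmic factors, assuming that the regions where the arms are optimal are regular. At margin exponent zero, which is the setting of Kim, Lai and Xu (2020) and of this paper, these rates become $n^\gamma$.

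For $\beta=2$ the exponent is $(2+p)/(4+p)$. It agrees with the exponent $4/5$ in the supplement of Kim, Lai and Xu (2020) only when $p=6$. We do not use their result.

Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) reduce contextual bandits to regression, losing at least a constant factor. Later work, such as Gur, Momeni and Wager (2022) on unknown smoothness and Ma and Cai (2026) on single-index rewards, also concerns rates. To our knowledge, the existence of the limit (1.2) has not been proved even for two Lipschitz arms with a uniform scalar covariate and normal noise.

### 1.2 Exact constants in estimation and in context-free bandits

In nonparametric estimation, the step from rates to constants was taken by Pinsker (1980) for Sobolev balls, and by Korostelev (1993) and Donoho (1994) for Hölder balls under uniform loss. For context-free bandits, Kolnogorov (2020) describes the limit of the two-armed Gaussian minimax risk. Kuang and Wager (2024) and Adusumilli (2025) develop diffusion approximations for means that differ by $O(n^{-1/2})$.

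The problem (1.1) contains of the order of $n^\rho$ such local problems, coupled by the smoothness constraint. A lower bound needs local perturbations that can be pasted together, whereas an upper bound must handle every function in the ball. Our main step is to show that a rule can reduce almost all of the covariate space to perturbations of the first kind, at negligible cost in regret and in the Hölder constant.

## 2. Exact Minimax Theory of Nonparametric Contextual Bandits

Let $r=\lceil\beta\rceil-1$ and $\alpha=\beta-r$. For a $C^r$ function $g$ on a cube or on $\mathbb R^p$, put
$$[g]=\sup_{x\ne x'}\frac{\|D^rg(x)-D^rg(x')\|}{|x-x'|^\alpha},$$
using the operator norm for multilinear forms. For integer $\beta$ this equals $\operatorname{ess\,sup}\|D^\beta g\|$. For a function or a $k$-tuple of functions, $\|\cdot\|$ is the supremum norm. A subscript indicates the domain when needed. For a cube $Q$, let $\iota_Q$ be the dilation and translation taking $I$ onto $Q$.

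We use two standard facts. On a cube of side $s$, $g$ is within a constant times $[g]s^\beta$ of a polynomial of degree at most $r$. On a fixed cube, a family bounded in both $\|\cdot\|$ and $[\cdot]$ is precompact in $C^r$.

### 2.1 Sharp lower bound for the regret over a covariate set

Fix $k\ge2$, $L>0$, $2<q\le4$, $M>\max(3,Lp^{\beta/2})$ and a modulus of continuity $\omega$. Let $\mathcal P$ be the class of bandits satisfying the following conditions.

(a) The $x_t$ are i.i.d. with density $f$ on $I$.

(b) $[\mu_j]\le L$ and $\|\mu_j\|\le M$ for all $j$.

(c) Given the past, $x_t=x$ and $\phi_t=j$, the reward is $\mu_j(x)+\sigma_j(x)\xi$. The law of $\xi$ depends only on $(x,j)$, with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E|\xi|^q\le M$.

(d) The functions $f,\sigma_1,\dots,\sigma_k$ take values in $[1/M,M]$ and have modulus of continuity $\omega$.

Write $\sigma=\max_j\sigma_j$, and let $\mathcal P(f,\sigma)$ be the subclass with given $f$ and $\sigma$. Constants $C$ depend only on $(k,\beta,p,L,M,q)$.

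*The canonical problem.* Let $\theta=(\theta_1,\dots,\theta_k)$ be bounded measurable functions on $I$. There are $N$ rounds with uniform covariates, and arm $j$ at $x$ yields a normal observation with mean $\theta_j(x)$ and variance $N$. For a rule $\psi$, let $\ell_N(\psi,\theta)$ be its regret divided by $N$. Define
$$V(\Theta)=\liminf_{N\to\infty}\ \inf_\psi\ \sup_{\theta\in\Theta}\ell_N(\psi,\theta).$$
The Kullback–Leibler divergence between the laws of the data under $\theta$ and $\theta'$ is at most $\|\theta-\theta'\|^2/2$. Their total variation distance is therefore at most $\|\theta-\theta'\|/2$, and
$$|\ell_N(\psi,\theta)-\ell_N(\psi,\theta')|\le(2+\|\theta\|)\,\|\theta-\theta'\|.\tag{2.1}$$

*The constant.* If $\beta$ is an integer, call $P$ *admissible* if it is a homogeneous polynomial of degree $\beta$, possibly zero, with $[P]\le1$. Otherwise only $P=0$ is admissible. The polynomial $P$ represents a trend shared by all arms, which leaves the regret unchanged but enters the smoothness constraint.

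Let $\mathcal C_P$ be the set of $g\in C^r(\mathbb R^p)$ that vanish outside $I$ and satisfy $[P+g]\le1$. For noninteger $\beta$ we also require $\|D^rg(x)\|\le\frac12\operatorname{dist}(x,\partial I)^\alpha$. The set $\mathcal C_P$ is convex, bounded and equicontinuous, and contains $0$. The constant in (1.2) is
$$\kappa=\sup\big\{\lambda^{-\rho}\,V(\lambda\mathcal C_P^k):\ \lambda>0,\ P\text{ admissible}\big\}.\tag{2.2}$$

**Theorem 1.** *We have $0<\kappa<\infty$. For every density $f$ and function $\sigma$ as in (d), and every Borel set $B\subset I$ with interior $B^\circ$,*
$$\liminf_{n\to\infty}\,n^{-\gamma}\inf_\phi\sup_{\mathcal P(f,\sigma)}R_{n,\phi}(B)\ge\Psi(B^\circ).$$
*This remains true if the noise is known to be normal with variance $\sigma^2(x)$ on every arm.*

The form of $\Psi$ comes from a scaling identity, which follows from $\beta\rho+p\gamma=p$. For positive numbers $s,f,\sigma$,
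$$N=nfs^p,\quad\lambda=Ls^\beta\sqrt N/\sigma\quad\Longrightarrow\quad\sigma\sqrt N\,\lambda^\rho=L^\rho\sigma^{1-\rho}(nf)^\gamma s^p.\tag{2.3}$$

### 2.2 Arm elimination, localization and imitation of a Gaussian rule

Fix $0<\epsilon<1/2$. Fix also a smooth function $0\le\chi\le1$ with compact support in $I^\circ$ and $\int\chi\ge1-\epsilon$. The rule rests on four lemmas. The first supplies a rate-optimal rule, which will handle a small fraction of the rounds.

**Lemma 1.** *For each cube $Q\subset I$ of side $s$ there is a rule, called the default rule, with the following property. For rewards as in $\mathcal P$, i.i.d. covariates with any distribution on $Q$, and every $N$, its regret after $N$ rounds is at most $C(N^{1/2}+s^{\beta\rho}N^\gamma)$.*

The second says that few small cubes contain a steep crossing of two arms.

**Lemma 2.** *There are an integer $m_0$ and a number $a$, depending only on $(\epsilon,k,\beta,p)$, with the following property. If $1/s$ is a multiple of $m_0$, then the cubes $Q$ of the grid of side $s$, except for cubes of total volume at most $\epsilon$, satisfy*
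$$\sup_Q|\mu_i-\mu_j|\le2\inf_Q|\mu_i-\mu_j|+aLs^\beta\quad\text{for all }i,j.\tag{2.4}$$

The third connects the whole Hölder ball to the classes $\mathcal C_P$.

**Lemma 3.** *Let $g=(g_1,\dots,g_k)$ satisfy $[g_j]\le1$ on $I$. There exist $\delta>0$, an integer $m$, and a family of "regular" cells of the grid of side $1/m$, of total volume at least $1-\epsilon$, as follows. Each regular cell $U$ has a nonempty set $S$ of arms, a continuous function $b$ on $I$ and an admissible $P$ such that, whenever $\max_j[\theta_j]\le1$ and $\|\theta-g\|\le\delta$,*
$$\max_j\theta_j=\max_{j\in S}\theta_j\ \text{ on }U,\qquad\chi\cdot(m^\beta\theta_j\circ\iota_U-b)\in(1+\epsilon)\mathcal C_P\ \text{ for }j\in S.\tag{2.5}$$

The fourth transfers a rule from the canonical problem to non-normal data. It realizes the factor $\chi$ in (2.5) by setting some rounds aside.

**Lemma 4.** *Let $\mathcal D$ be a bounded equicontinuous family of $k$-tuples on $I$, and let $\Theta$ be a bounded set containing $\chi\vartheta$ for all $\vartheta\in\mathcal D$. Consider $T$ rounds of a bandit on $I$ with means $\vartheta/\sqrt T$, $\vartheta\in\mathcal D$, and covariate density within $\zeta$ of $1$. Suppose the conditional $q$th moments of the noise have a fixed bound, and its conditional variance on arm $j$ is within $\zeta$ of a known number $v_j\in[0,(1+\epsilon)^{-2}]$.*

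*There is a partition of $I$ into congruent bins with the following property. Keep each round independently with probability $\bar\chi(x_t)$, the average of $\chi$ over the bin of $x_t$. Some rule that uses only the kept rounds has regret at most $\sqrt T\{V(\Theta)+\epsilon\}$ on those rounds, uniformly over these bandits, once $T$ is large and $\zeta$ is small.*

We now define the rule. Let $a$ be as in Lemma 2, enlarged as specified in S3. Take a large constant $\Lambda_0\ge2$. Choose $s=s_n$, with $1/s$ a multiple of $m_0$, so that
$$u=Ls^\beta,\qquad\nu=ns^p,\qquad\Lambda:=u\sqrt\nu\to\Lambda_0.$$
The following stages are run separately on the visits to each cube $Q$ of the grid of side $s$.

*Stage 1: Arm elimination.* Put $w_i=2^{-i/2}(\nu/2^i)^{1/q}$, and let $i_0$ be the last $i$ with $w_i\ge au$. In epoch $i=0,\dots,i_0$, give each surviving arm $2^i$ consecutive visits. Fit to these a least squares polynomial $\hat\mu_j$ of degree at most $r$, with the safeguard given in S3. The leader $j_0$ is an arm with the largest fitted value at the center of $Q$.

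Eliminate $j$ if $\hat\mu_{j_0}-\hat\mu_j>2w_i$ throughout $Q$. If a remaining arm has $\|\hat\mu_{j_0}-\hat\mu_j\|_Q>11w_i$, *abandon* the procedure and run the default rule, with all $k$ arms, on all later visits to $Q$.

*Stage 2: Localization.* Let $b_0$ be the last fitted polynomial of the final leader. Replace each eliminated arm by a copy of that leader, and put
$$\theta_j=u^{-1}(\mu_j-b_0)\circ\iota_Q,$$
so that $[\theta_j]\le1$. The set $\mathcal K=\{g:\max_j[g_j]\le1,\ \|g\|\le24a\}$ is compact. Cover it by finitely many balls with centers $g^{(l)}\in\mathcal K$ and radii $\delta_l/3$, where $\delta_l$ is given by Lemma 3 for $g^{(l)}$. Put $\delta_0=\min_l\delta_l/3$.

Sample each arm $\lceil\nu/\Lambda\rceil$ times. Form $\hat\theta$ by averaging $(y_t-b_0(x_t))/u$, arm by arm, over the bins of a fixed grid on which members of $\mathcal K$ oscillate by at most $\delta_0/2$. Select $l$ with $\|\hat\theta-g^{(l)}\|\le2\delta_l/3$, or any $l$ if there is none.

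Let $\hat\sigma_j$ be the sample standard deviation of arm $j$ in this stage. Let $\hat f$ be the number of visits in this stage, divided by $s^p$ times its duration. Truncate these estimates to $[1/M,M]$.

*Stage 3: Imitation.* Take $m$ and the regular cells belonging to $g^{(l)}$, and identify each cell with its image in $Q$. Put
$$\bar\sigma=(1+\epsilon)\max_j\hat\sigma_j,\qquad T=\lceil(1+\epsilon)n\hat f\,(s/m)^p\rceil,\qquad\lambda'=um^{-\beta}\sqrt T/\bar\sigma.$$
Let $\lambda$ be the smallest integer power of $1+\epsilon$ that is at least $(1+\epsilon)\lambda'$.

On a regular cell $U$, replace the arms outside $S$ by copies of an arm in $S$. Subtract from each reward the known function $b_0+um^{-\beta}b$, with $b$ transported to the cell, and divide by $\bar\sigma$. The resulting means are
$$T^{-1/2}\lambda'(m^\beta\theta_j\circ\iota_U-b).$$
Use the rule of Lemma 4 with $\Theta=\lambda\mathcal C_P^k$ and $v_j=\hat\sigma_j^2/\bar\sigma^2$. Here $\mathcal D$ consists of all tuples $c(m^\beta\theta_j\circ\iota_U-b)_j$, with the same replacement of arms, for $0\le c\le\lambda/(1+\epsilon)$ and $\theta$ as in Lemma 3. After $T$ visits to the cell, any further kept rounds go to an arm in $S$.

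The rounds that are not kept, together with those outside the regular cells, are handled by one new run of the default rule on $Q$ with the original $k$ arms.

### 2.3 Asymptotic efficiency

Let $\phi_n^*$ be this rule with $\Lambda_0=\Lambda_0(\epsilon)$ and $\epsilon=\epsilon_n\to0$ chosen as in S3. It does not depend on $B$, $f$, the $\sigma_j$ or the noise distributions.

**Theorem 2.** *For every Borel set $B\subset I$ with closure $\bar B$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P}\big\{n^{-\gamma}R_{n,\phi_n^*}(B)-\Psi(\bar B)\big\}\le0.$$
*Hence, if the boundary of $B$ is Lebesgue-null, then for all $f$ and $\sigma$ as in Theorem 1,*
$$\lim_{n\to\infty}n^{-\gamma}\inf_\phi\sup_{\mathcal P(f,\sigma)}R_{n,\phi}(B)=\lim_{n\to\infty}n^{-\gamma}\sup_{\mathcal P(f,\sigma)}R_{n,\phi_n^*}(B)=\kappa L^\rho\int_B\sigma^{1-\rho}f^\gamma.$$

For example, with a scalar covariate and second derivatives bounded by $L$, the minimax regret over $I$ is
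$$(1+o(1))\,\kappa(k,2,1)\,L^{1/5}n^{3/5}\int_0^1\sigma^{4/5}f^{3/5}.$$

## 3. Least Favorable Covariates and Concluding Remarks

Since $\kappa$ is universal, Theorem 2 gives the limiting ratio of the minimax regrets of two designs in closed form. Because $1-\rho=2(1-\gamma)$, Hölder's inequality yields
$$\Psi(I)\le\kappa L^\rho\Big(\int_I\sigma^2\Big)^{\beta/(2\beta+p)},$$
with equality exactly when $f$ is proportional to $\sigma^2$. This identifies the least favorable covariate density.

The theorem also shows that normal noise is asymptotically least favorable. Moreover, a rule that knows $f$ and $\sigma$, and explores freely outside $B$, gains nothing to first order in the worst case.

The result has the following limitations.

- The constant $\kappa$ is characterized by (2.2), but we have no closed form for it.
- The rule needs $n$ and the parameters of $\mathcal P$, including $\beta$ and $L$. It is not designed for fast computation.
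- Condition (c) asks for slightly more than the finite variance assumed by Kim, Lai and Xu (2020).
- The lower bound uses equal variances on all arms. For prescribed unequal $\sigma_j$, Theorem 2 gives only an upper bound.

# Supplementary Material

## S1 Least favorable priors and proof of Theorem 1

Fix $\lambda>0$, an admissible $P$ and $\epsilon>0$. Put $\Theta=\lambda\mathcal C_P^k$ and $A=\sup_\Theta\|\theta\|$.

*The prior.* For every large $N$ there is a finitely supported prior on $\Theta$ whose Bayes risk in the canonical problem is at least $V(\Theta)-\epsilon$. Indeed, (2.1) lets us replace $\Theta$ by a finite net. The risk vectors of randomized rules on that net form a convex set, so the minimax theorem applies.

Choose finitely many disjoint cubes $G\subset B^\circ$ such that, with $f_G=\max_Gf$ and $\sigma_G=\min_G\sigma$,
$$\min_Gf\ge(1-\epsilon)f_G,\qquad\sum_G|G|\,\sigma_G^{1-\rho}f_G^\gamma\ge\int_{B^\circ}\sigma^{1-\rho}f^\gamma-\epsilon.$$
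For each $G$, define $s$ by $Ls^\beta(nf_Gs^p)^{1/2}=\lambda\sigma_G$ and put $N=\lceil nf_Gs^p\rceil$. Then $s\to0$ and $N\to\infty$.

Pack $G$ with $(1+o(1))|G|s^{-p}$ cubes $Q$ of side $s$. Draw the $\theta_Q$ independently from the priors above, and set
$$\mu_j=LP+\sum_G\sum_{Q\subset G}\sigma_GN^{-1/2}\,\theta_{Q,j}\circ\iota_Q^{-1}.$$
Take the noise to be normal with variance $\sigma^2(x)$ on every arm.

These means satisfy (b). Since $\lambda\sigma_GN^{-1/2}\le Ls^\beta$ and $\mathcal C_P$ is convex and contains $0$, we have $[\mu_j]_Q\le L$ for each $Q$. For integer $\beta$ the seminorm is local, so $[\mu_j]\le L$. For noninteger $\beta$, take $x,x'$ not in a common $Q$. The extra condition in $\mathcal C_0$ bounds both $\|D^r\mu_j(x)\|$ and $\|D^r\mu_j(x')\|$ by $L|x-x'|^\alpha/2$, so again $[\mu_j]\le L$. Finally, $\|\mu_j\|\le Lp^{\beta/2}+o(1)\le M$.

*Reduction to one cube.* Fix a rule $\phi$ and a cube $Q\subset G$. We construct a canonical rule that draws the parameters of the other cubes from their priors and simulates $\phi$.

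In each of the $n$ periods, with probability $f_Gs^p$, it takes the next canonical covariate $z$ and accepts $x=\iota_Q(z)$ with probability $f(x)/f_G$. In every period without an acceptance, it draws the covariate from $f$ conditioned on $I\setminus Q$ and simulates the reward itself. The simulated covariates then have density $f$.

On acceptance it plays the arm chosen by $\phi$, observes $Z$, and gives $\phi$ the reward
$$LP(x)+\sigma_GZ/\sqrt N+\{\sigma^2(x)-\sigma_G^2\}^{1/2}Z',$$
where $Z'$ is an independent standard normal variable. It stops if the $N$ canonical rounds run out, and it plays arm 1 on rejected or unused rounds.

The expected number of rejected or unused rounds is at most $(\epsilon+o(1))N$, and each costs at most $2A$. Hence the Bayes regret of $\phi$ on $Q$ is at least
$$\sigma_G\sqrt N\,\{V(\Theta)-(1+2A)\epsilon-o(1)\}.$$
Sum over $Q$ using (2.3), let $n\to\infty$ and then $\epsilon\to0$, and take the supremum over $(\lambda,P)$. This proves the lower bound.

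*Finiteness and positivity.* Comparing the lower bound for $B=I$ and $f=\sigma=1$ with Lemma 1 for $s=1$ gives $\kappa<\infty$.

Take a nonzero smooth $g\ge0$ with $\pm g\in\mathcal C_0$ and $\|g\|\le1/2$, and let $\theta^\pm=(\pm g,0,\dots,0)$. The two laws of the data are within $1/2$ in total variation. So at each round and covariate $x$, the two expected losses sum to at least $g(x)/2$. Thus $\kappa\ge V(\mathcal C_0^k)\ge\frac14\int g>0$. ∎

## S2 Background literature and proofs of Lemmas 1–4

Lemma 1 combines the inverse gap weighting of Abe and Long (1999) with the induction of Simchi-Levi and Xu (2022), carried out here in expectation. Its regression step is the leverage argument of Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021).

Lemma 3 borrows blow-up and cutoff arguments from the calculus of variations; see Fonseca and Müller (1992). For noninteger $\beta$ it averages smoothing operators over separated scales, a device from the theory of little Hölder spaces (Kalton, 2004; Perfekt, 2017). The queues in Lemma 4 are adapted from Joulani, György and Szepesvári (2013).

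*Proof of Lemma 1.* We first give a regression estimate. Take $N$ i.i.d. observations $(z_l,y_l)$ of one arm on a set where its mean is within $d_0$ of a polynomial of degree at most $r$. Let $z_{N+1}$ be an independent test point with the same law.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the values of such polynomials at $z_1,\dots,z_{N+1}$, and put $h=\Pi_{N+1,N+1}$. Exchangeability gives $\mathbb Eh\le C/(N+1)$. If $h>1/2$, predict $0$. Otherwise predict $\sum_{l\le N}c_ly_l$, where $c_l=\Pi_{N+1,l}/(1-h)$.

These weights reproduce polynomials of degree at most $r$, and $\sum c_l^2=h/(1-h)\le2h$. The conditional variance is therefore at most $2M^2h$, and the bias is at most $d_0(1+\sqrt{2Nh})$. When $h>1/2$ the squared error is at most $2M^2h$. So the mean squared error is at most $C\{(N+1)^{-1}+d_0^2\}$.

Now take $N$ i.i.d. covariate–arm pairs with any law, together with their rewards. Divide $Q$ into $m^p$ congruent cubes, where $m=\lceil(s^{2\beta}N)^{1/(2\beta+p)}\rceil$, and apply the estimate to each cube and arm. A binomial$(N,\pi)$ count $N'$ satisfies $\pi\,\mathbb E(N'+1)^{-1}\le1/N$. The mean squared error under the sampling law is thus at most
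$$C\{m^p/N+(s/m)^{2\beta}\}\le C(N^{-1/2}+s^{\beta\rho}N^{\gamma-1})^2.\tag{S1}$$

The default rule uses epochs $i=0,1,\dots$ of length $2^i$. Put $\eta_i=2^{-i/2}+s^{\beta\rho}2^{i(\gamma-1)}$, so that $\eta_i\le\sqrt2\,\eta_{i+1}$. Let $\hat\mu^0=0$, and fit $\hat\mu^{i+1}$ to the data of epoch $i$ as above.

Let $\tau_i(x)$ maximize $\hat\mu^i_j(x)$ over $j$, and let $\hat\Delta_i(x,j)$ be the estimated gap of arm $j$. In epoch $i$, choose each $j\ne\tau_i(x)$ with probability $\{k+\hat\Delta_i(x,j)/\eta_i\}^{-1}$, and choose $\tau_i(x)$ otherwise. The latter probability is at least $1/k$.

For a possibly data-dependent map $\tau$ from $Q$ to the arms, let $\Delta(\tau)$, $\hat\Delta_i(\tau)$ and $e_i(\tau)$ denote the true gap, the estimated gap and the absolute error of $\hat\mu^i$ at $(x,\tau(x))$. Each is averaged over the data and an independent covariate $x$. With $\tau^*$ an optimal map,
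$$\Delta(\tau)\le\hat\Delta_i(\tau)+e_i(\tau)+e_i(\tau^*),\qquad\hat\Delta_i(\tau)\le\Delta(\tau)+e_i(\tau)+e_i(\tau_i).\tag{S2}$$
The Cauchy–Schwarz inequality and (S1) give
$$e_{i+1}(\tau)^2\le C\eta_i^2\{k+\hat\Delta_i(\tau)/\eta_i\}.\tag{S3}$$

We claim that $e_i(\tau)\le\Delta(\tau)/2+A\eta_i$ for all $\tau$, where $A$ is a large constant. This holds for $i=0$ if $A\ge M$. If it holds for $i$, then (S2) gives in turn
$$\Delta(\tau)\le2\hat\Delta_i(\tau)+4A\eta_i,\qquad e_i(\tau_i)\le3A\eta_i,\qquad\hat\Delta_i(\tau)\le\tfrac32\Delta(\tau)+4A\eta_i.\tag{S4}$$
By (S3), $e_{i+1}(\tau)\le\Delta(\tau)/2+\{C+\sqrt{C(k+4A)}\}\eta_i$. This proves the claim for $i+1$ when $A$ is large.

The arm played in epoch $i$ has mean estimated gap at most $k\eta_i$. By (S4), its mean true gap is at most $(2k+4A)\eta_i$. Summing over the epochs with $2^i\le N$ proves the lemma. ∎

*Proof of Lemma 2.* Group the cubes into blocks of side $m_0s$. On a block, $\mu_i-\mu_j$ is within $C'L(m_0s)^\beta$ of a polynomial $F$ of degree at most $r$, where $C'$ depends only on $(\beta,p)$. By equivalence of norms on polynomials, and after enlarging $C'$, $F$ oscillates by at most $C'\|F\|/m_0$ on each cube of the block.

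If $\inf_Q|F|\ge C'\|F\|/m_0$, then $\sup_Q|F|\le2\inf_Q|F|$, and (2.4) holds for this pair with $a=3C'm_0^\beta$. Otherwise $F\ne0$ and $Q\subset\{|F|\le2C'\|F\|/m_0\}$.

The relative volume of this set in the block tends to $0$ as $m_0\to\infty$, uniformly in $F\ne0$. If it did not, a limit of normalized polynomials would be a nonzero polynomial vanishing on a set of positive measure. Choose $m_0$ so that the relative volume is at most $\epsilon/k^2$. ∎

*Proof of Lemma 3.* Fix a closed cube $I'\subset I^\circ$ whose interior contains the support of $\chi$.

*Step 1: Cutoff.* There is $\eta>0$ such that, for all admissible $P$,
$$[P+\vartheta]_{I'}\le1+\eta,\quad\|\vartheta\|_{I'}\le\eta\quad\Longrightarrow\quad\chi\vartheta\in(1+\epsilon)\mathcal C_{P/(1+\epsilon)}.\tag{S5}$$
By precompactness, the hypotheses force the $C^r(I')$ norm of $\vartheta$ to be $o(1)$ as $\eta\to0$, uniformly. For integer $\beta$, Leibniz's rule gives
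$$D^\beta(P+\chi\vartheta)=\chi D^\beta(P+\vartheta)+(1-\chi)D^\beta P+o(1)\quad\text{a.e.},$$
and the right side has norm at most $1+o(1)$.

For noninteger $\beta$, $D^r(\chi\vartheta)$ is $\chi D^r\vartheta$ plus a function of $C^1$ norm $o(1)$. The increment of $\chi D^r\vartheta$ between $x$ and $x'$ has norm at most
$$(1+\eta)|x-x'|^\alpha+o(1)\,|\chi(x)-\chi(x')|.$$
Hence $[\chi\vartheta]\le1+o(1)$. The boundary condition holds because $D^r(\chi\vartheta)$ is $o(1)$ and is supported at a fixed distance from $\partial I$. This proves (S5).

*Step 2: Blow-up.* Partition $I$ according to the set $S$ of arms attaining $\max_jg_j$. Almost every $x$ is a density point of its own part and lies on no grid boundary. For integer $\beta$, Rademacher's theorem lets us assume also that every $D^rg_j$ is differentiable at $x$.

Fix such an $x$, its set $S$, and $i\in S$. Let $U_m$ be the cell containing $x$, and put $G_{m,j}=m^\beta g_j\circ\iota_{U_m}$.

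For $j\in S$, the function $d_m=G_{m,j}-G_{m,i}$ has $[d_m]\le2$ and vanishes on a set whose volume tends to $1$. So $d_m/\max(1,\|d_m\|)$ is precompact and tends to $0$ in $L^1$. It follows that $\|d_m\|\to0$.

For large $m$, the arms outside $S$ are strictly below $g_i$ on the closed cell $U_m$. Choose $\delta\le m^{-\beta-1}$ so small that this persists for all $\theta$ within $\delta$ of $g$. This gives the first part of (2.5). For $j\in S$, the functions $h_j=m^\beta\theta_j\circ\iota_{U_m}$ satisfy
$$[h_j]\le1,\qquad\|h_j-G_{m,i}\|\to0\quad\text{uniformly in }\theta.\tag{S6}$$
It remains to find $b$, independent of $\theta$ and $j$, such that $\vartheta=h_j-b$ satisfies the hypotheses of (S5).

*Step 3: Integer $\beta$.* Let $F$ be the Taylor polynomial of $g_i$ of degree $\beta$ at $x$, and let $P$ be its homogeneous part of degree $\beta$. Then $P$ is admissible and $g_i(x')-F(x')=o(|x'-x|^\beta)$.

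Put $b=m^\beta F\circ\iota_{U_m}$. Since $b-P$ has degree at most $r$, we have $[P+h_j-b]\le1$. By (S6), $\|h_j-b\|\to0$.

*Step 4: Noninteger $\beta$.* Let $K_w$ be the dilation to bandwidth $w$ of a smooth kernel that is supported in the unit ball and reproduces polynomials of degree at most $r$. Let $[h]\le1$ and $w<\operatorname{dist}(I',\partial I)$. On $I'$,
$$\|h-K_w*h\|\le Cw^\beta,\qquad\|D^r(h-K_w*h)\|\le Cw^\alpha,\qquad\|D^{r+1}(K_w*h)\|\le Cw^{\alpha-1}.$$
The increment of $D^r(h-K_w*h)$ over a distance $t$ therefore has norm at most
$$t^\alpha\min\{2C(w/t)^\alpha,\ 1+C(t/w)^{1-\alpha}\}.$$
The minimum is always bounded by a constant $C''$. Since $0<\alpha<1$, there is $A$ such that it is at most $1+\eta/4$ unless $t/w\in[1/A,A]$.

Take $J\ge4C''/\eta$ such bandwidths, all with $Cw^\beta\le\eta/2$ and with successive ratios exceeding $A^2$. Let $\bar K$ be the average of their kernels. For each $t$, at most one bandwidth is exceptional. Hence
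$$[h-\bar K*h]_{I'}\le1+\eta/2,\qquad\|h-\bar K*h\|_{I'}\le\eta/2.$$
Put $b=\bar K*G_{m,i}$ on $I'$, and extend it continuously to $I$. On $I'$,
$$h_j-b=(h_j-\bar K*h_j)+\bar K*(h_j-G_{m,i}).$$
Since $\bar K$ is fixed, (S6) shows that the last term tends to $0$ with all its derivatives. So (S5) applies for large $m$.

We have shown that, for almost every $x$ and all large $m$, the cell $U_m$ satisfies (2.5) with some $\delta>0$. By dominated convergence, such cells have total volume at least $1-\epsilon$ for some $m$. Take the smallest of their finitely many values of $\delta$. ∎

*Proof of Lemma 4.* Let $\eta>0$ be small. Constants in $O(\cdot)$ depend only on the bounds for $\mathcal D$ and $\Theta$, and $o(1)$ refers to $T\to\infty$, $\zeta\to0$.

Choose $J$ congruent bins on which $\chi$ and all members of $\mathcal D$ oscillate by at most $\eta$. Let $\bar\vartheta$ be the conditional mean of $\vartheta$ given the bin, and put $\bar\theta=\bar\chi\bar\vartheta$. Choose $N\ge4(kJ/\eta)^3$ and a canonical rule $\psi$ with $\sup_\Theta\ell_N(\psi,\cdot)\le V(\Theta)+\eta$. Since $\|\bar\theta-\chi\vartheta\|=O(\eta)$, (2.1) gives
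$$\ell_N(\psi,\bar\theta)\le V(\Theta)+O(\eta).\tag{S7}$$

*The rule.* The reward of each kept round is stored in a queue indexed by its bin $c$ and arm $j$. During the first $\lceil\eta T\rceil$ rounds, arms are chosen uniformly. Then come $N$ blocks of $\lceil T/N\rceil$ rounds. Continuing past round $T$ in the analysis can only increase the regret.

We maintain an artificial history for $\psi$. Given its first $t-1$ rounds, let $\psi_t(j\mid c)$ be the probability that $\psi$ selects $j$ at a uniform point of $c$. In block $t$, kept rounds in bin $c$ use these probabilities.

After block $t$, draw an artificial uniform covariate, lying in bin $c$ say, and let $\psi$ choose an arm $j$. Remove $\lfloor\bar\chi_cT/N\rfloor$ rewards from queue $(c,j)$. The artificial observation is $N/\sqrt T$ times their sum, plus an independent centered normal variable of variance $N(1-\bar\chi_cv_j)$. If a queue is ever too short, play arm 1 from then on.

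*Regret without shortage.* Realize the successive entries of each queue as an i.i.d. sequence drawn in advance. Consider the ideal rule that may read ahead in these sequences. It agrees with the actual rule until a shortage. Its artificial history is independent of the bins of the real rounds and of the randomization used in those rounds.

By Lyapunov's theorem, each rescaled sum is asymptotically normal with mean $\bar\theta_j(c)$ and variance $N\bar\chi_cv_j$. The added normal variable has variance bounded away from zero. By Scheffé's theorem, the artificial observation is then within $o(1)$ in total variation of a normal variable with mean $\bar\theta_j(c)$ and variance $N$. Passing to subsequences shows that this is uniform.

At most $kJN$ such independent variables can be used. So the artificial history is within $o(1)$ in total variation of a canonical history under $\bar\theta$.

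A real round falls in $c$ and is kept with probability $(1+o(1))\bar\chi_c/J$. Arm $j$ then costs at most $T^{-1/2}\{\max_i\bar\vartheta_i(c)-\bar\vartheta_j(c)+2\eta\}$. Including the initial rounds, the ideal rule has regret at most
$$\sqrt T\,\{\ell_N(\psi,\bar\theta)+O(\eta)+o(1)\}.\tag{S8}$$

*Probability of shortage.* Fix $(c,j)$ with $\bar\chi_c>0$. Let $D_t$ count the artificial rounds up to $t$ at $(c,j)$, and put $A_t=J^{-1}\sum_{t'\le t}\psi_{t'}(j\mid c)$. Then $D_t-A_t$ is a martingale with increments bounded by $1$.

Through block $t$, the demand on the queue is at most $\bar\chi_cTD_t/N$. Given the artificial history, the supply is a sum of independent indicators, and it equals
$$\bar\chi_cT\{\eta/(kJ)+A_t/N+o_{\mathbb P}(1)\}.$$
Apart from an event of probability $o(1)$, a shortage therefore requires $\max_t(D_t-A_t)>\eta N/(2kJ)$. By Kolmogorov's inequality and a union bound, a shortage has probability at most
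$$4(kJ)^3/(\eta^2N)+o(1)\le\eta+o(1).$$
Each round costs $O(T^{-1/2})$, so shortages add $\{O(\eta)+o(1)\}\sqrt T$ to (S8). Now use (S7) and take $\eta$ small. ∎

## S3 Proof of Theorem 2

Constants $C_\epsilon$ may depend on $\epsilon$, but not on $\Lambda_0$ or $n$. Terms $o(1)$ refer to $n\to\infty$ with $\epsilon$ and $\Lambda_0$ fixed, and are uniform over $\mathcal P$ and $Q$.

We let the process continue past time $n$. We charge the rule for all of Stages 1 and 2, and for the $n$ periods that follow Stage 2 or abandonment. This can only increase the regret. Note that, by (2.3),
$$\sqrt\nu\,\Lambda^\rho=L^\rho n^\gamma s^p,\qquad s^{\beta\rho}\nu^\gamma=n^\gamma s^p.\tag{S9}$$

*Estimation errors in Stage 1.* The covariates in $Q$, rescaled to $I$, have density between $M^{-2}$ and $M^2$. The population Gram matrix of the monomials of degree at most $r$ therefore has eigenvalues above a known $c_0>0$. The safeguard is to set $\hat\mu_j=0$ if the empirical Gram matrix has an eigenvalue below $c_0/2$. By Hoeffding's inequality, this happens in epoch $i$ with probability at most $C\exp(-2^i/C)$.

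Otherwise the Taylor remainder contributes at most $C_1u$ to $\|\hat\mu_j-\mu_j\|_Q$, for a constant $C_1$. The noise contributes at most a constant times the norm of an average of independent centered vectors with bounded $q$th moments.

Let $E_i$ be the largest error $\|\hat\mu_j-\mu_j\|_Q$ among the arms sampled in epoch $i$. Conditionally on earlier epochs, the Marcinkiewicz–Zygmund inequality gives
$$E_i\le C_1u+Z_i,\qquad\mathbb EZ_i^q\le C2^{-iq/2}.$$
Enlarge $a$ so that $a\ge\max(1,2C_1)$. Then $C_1u\le w_i/2$ for $i\le i_0$, and
$$\mathbb P(E_i>w_i)\le C2^i/\nu,\qquad\mathbb E(E_i-w_i)_+\le Cw_i2^i/\nu.$$
From $w_{i_0}\sqrt\nu=(\nu/2^{i_0})^{1/2+1/q}\ge\Lambda\ge1$ we get $2^{i_0}\le\nu/\Lambda$. Also $w_{i_0}\le2au$, and because $q>2$,
$$\sum_{i\le i_0}2^iw_i=\sqrt\nu\sum_{i\le i_0}(2^i/\nu)^{1/2-1/q}\le C\sqrt\nu.\tag{S10}$$
Put $W=\sum_i(E_i-w_i)_+$, summed over the epochs that are run. Then
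$$\mathbb P(W>0)\le C/\Lambda,\qquad\mathbb EW\le C/\sqrt\nu.\tag{S11}$$

*Cost of Stages 1 and 2.* Elimination in epoch $i$ lowers the pointwise maximum of the surviving means by at most $2(E_i-w_i)_+$. If the procedure is not abandoned in that epoch, any two survivors differ by at most $22w_i+2E_i$. Hence every survivor satisfies
$$\mu^*-\mu_j\le24w_i+4W\quad\text{on }Q.\tag{S12}$$
Epoch $0$ costs at most $2kM$. By (S10)–(S12), Stage 1 costs at most $C\sqrt\nu$ in expectation. Stage 2 costs at most
$$k\lceil\nu/\Lambda\rceil(48au+4\,\mathbb EW)\le C_\epsilon\sqrt\nu.$$

*Abandonment.* Suppose that $Q$ satisfies (2.4) and $W=0$. If arm $j$ is not eliminated in epoch $i$, then $\hat\mu_{j_0}-\hat\mu_j$ is nonnegative at the center of $Q$ and at most $2w_i$ somewhere. By continuity, its absolute value is at most $2w_i$ somewhere.

So $\inf_Q|\mu_{j_0}-\mu_j|\le4w_i$, and (2.4) gives $\sup_Q|\mu_{j_0}-\mu_j|\le9w_i$. Thus $\|\hat\mu_{j_0}-\hat\mu_j\|_Q\le11w_i$, and the procedure is not abandoned. By (S11), a cube satisfying (2.4) is abandoned with probability at most $C/\Lambda$.

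*Cost of the default rule.* Given the past at the time it starts, the default rule receives i.i.d. covariates. Their number over $n$ periods is independent of their values and rewards. The bound in Lemma 1 is concave in $N$, so it applies with the expected number of rounds.

After abandonment that number is at most $M\nu$, and by (S9) the cost is at most $Cn^\gamma s^p$. In Stage 3 it is at most $2M\epsilon\nu$, and the cost is at most $C(\sqrt\nu+\epsilon^\gamma n^\gamma s^p)$.

*Failure of localization.* Suppose Stage 2 is reached and $W=0$. Then $\|\theta\|\le12w_{i_0}/u\le24a$, so $\theta\in\mathcal K$. With probability $1-o(1)$, every bin receives at least half its expected number of observations of each arm. The noise in each bin average then has variance at most $C_\epsilon\Lambda/(\nu u^2)=C_\epsilon/\Lambda$.

By Chebyshev's inequality, $\|\hat\theta-\theta\|\le\delta_0$ except with probability $C_\epsilon/\Lambda+o(1)$. In that case a suitable $l$ exists, and the selected one satisfies $\|\theta-g^{(l)}\|\le\delta_l$.

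The law of large numbers holds uniformly under (c). Together with (b) and (d), it gives a sequence $\zeta_n\to0$ such that $\hat f$ and the $\hat\sigma_j$ are within $\zeta_n$ of $f$ and the $\sigma_j$ throughout $Q$, with probability $1-o(1)$.

Let $\mathcal A$ be the event that Stage 2 is reached, $W=0$, and all these estimates are accurate. The probability of reaching Stage 3 outside $\mathcal A$ is at most $C_\epsilon/\Lambda+o(1)$. Kept rounds use only surviving arms. By (S11) and (S12), their expected cost outside $\mathcal A$ is at most
$$M\nu\big[48au\{C_\epsilon/\Lambda+o(1)\}+4\,\mathbb EW\big]\le\{C_\epsilon+o(1)\}\sqrt\nu.$$

*The main term.* Condition on the first two stages, and suppose $\mathcal A$ occurs. The survivors then include an optimal arm at every point of $Q$. By (2.5), so does $S$ at every point of a regular cell.

The hypotheses of Lemma 4 hold with $T\to\infty$ and $\zeta\to0$. Only finitely many pairs $(\mathcal D,\Theta)$ occur, because $\lambda'$ stays in a compact subset of $(0,\infty)$. The expected number of visits to a cell beyond the first $T$ is $o(T)$, since $T$ exceeds the binomial mean by a factor $1+\epsilon+o(1)$. These extra visits cost $o(\sqrt\nu)$.

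By Lemma 4 and (2.2), the other kept rounds in a regular cell $U\subset Q$ cost at most $\bar\sigma\sqrt T(\kappa\lambda^\rho+\epsilon)$. We have $\lambda\le(1+\epsilon)^2\lambda'$ and $\bar\sigma\le(1+\epsilon)\sigma+o(1)$ on $Q$. So (2.3), with side $s/m$, bounds this cost by
$$\{1+C\epsilon+o(1)\}\,n^\gamma\Psi(U)+C\sqrt\nu.$$
The number of regular cells in $Q$ is at most $C_\epsilon$.

*Summation.* Collecting these costs and using (S9), we obtain
$$n^{-\gamma}R_{n,\phi}(Q)\le\Psi(Q)+s^p\Big[C\epsilon^\gamma+C\,\mathbf 1\{Q\text{ violates (2.4)}\}+C_\epsilon\Lambda^{-\rho}+o(1)\Big].$$
Choose $\Lambda_0(\epsilon)$ so that $C_\epsilon\Lambda_0^{-\rho}\le\epsilon$. By Lemma 2, there is $n(\epsilon)$ such that for $n\ge n(\epsilon)$ we have $s\le\epsilon$ and
$$n^{-\gamma}R_{n,\phi}(B')\le\Psi(B')+C\epsilon^\gamma$$
for every bandit in $\mathcal P$ and every union $B'$ of grid cubes.

Let $\epsilon_n\to0$ so slowly that $n\ge n(\epsilon_n)$ for all large $n$. This defines $\phi_n^*$. Take $B'$ to be the union of the cubes that meet $B$. The volume of $B'\setminus\bar B$ tends to $0$, and the integrand of $\Psi$ is bounded uniformly over $\mathcal P$. This proves the first assertion of Theorem 2. The second follows from the first and Theorem 1. ∎
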